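# Spectral Deconfounding without Dense Confounding: Sharp Irrepresentability and Oracle Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden confounders correlate the columns of a high-dimensional design and obstruct the selection of causal features. The Trim transformation, which clips large singular values, was recently shown to restore the irrepresentable condition when the confounders are few and strong and the sparsity is $s=o(\sqrt{n/\log n})$. *When exactly does it do so?* We show that no assumption on confounder strength is needed. The loadings enter through their largest ridge leverage score $\nu$, and the irrepresentable term vanishes whenever $s\nu+s(s+\log p)/n\to0$. For $p\ge2n$ this condition is also necessary in the worst case. We then show that the Linearized Bregman Iteration on trimmed data selects the causal features up to sparsity of order $n/\log p$, far beyond the range of the uniform irrepresentable condition. The resulting signal strength requirement and $\ell_2$ rate are minimax optimal up to constants. With centered random loadings, the number of confounders may be proportional to $n$. The proofs rest on a leave-one-column-out inequality for Trim that needs no eigengap.

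## 1 Introduction

Regression on observational data is biased when unobserved variables act on both the covariates and the response. Spectral deconfounding (Ćevid et al., 2020) addresses this by shrinking the leading singular values of the design before a sparse regression is fitted. Its theory usually assumes *dense confounding*: all $q$ singular values of the loading matrix are at least of order $\sqrt p$.

Anonymous (2026) studied feature selection in this setting. Their Theorem 4.1 states that the irrepresentable (IRR) term of the trimmed design tends to zero. Their Theorem 4.6 deduces sign consistency and the rate $\sqrt{s\log s/n}$ for the continuous-time Linearized Bregman Iteration (LBI). Both require strong confounders, light trimming and $s=o(\sqrt{n/\log n})$. This leaves a question: *which of these restrictions belong to the method, and which to its analysis?*

Our contributions are as follows.

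- We bound the IRR term for confounders of any strength and every trimming level up to the median (Theorem 4.1). The resulting condition is necessary and sufficient (Theorem 4.2 and Corollary 4.3).
- We prove sign consistency of LBI, in discrete and continuous time, up to sparsity of order $n/\log p$, and remove the logarithm from its $\ell_2$ rate (Theorems 4.4 and 4.5).
- We prove matching lower bounds for all estimators (Theorem 4.6).

The table compares the results. Here $\sigma$ is the noise level and $\phi$ is the effect of the confounders on the response. The last two rows are specialized to dense confounding.

| | Anonymous (2026) | This paper |
|---|---|---|
| Dimension | $p\asymp n$ | $p\gtrsim n$, $\log p\le cn$ |
| Singular values of the loadings | $\asymp\sqrt p$ | unrestricted |
| Trimming level $m$ | $q<m=o(n^{1-\epsilon}/s)$ | $q\le m\le(n\wedge p)/2$ |
| Confounders allowed for LBI | $q=O(\log s)$, Gaussian | $q\le cn/s$ (incoherent loadings) or $q\le cn$ (centered random loadings), any distribution |
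| Sparsity allowed for LBI | $o(\sqrt{n/\log n})$ | $cn/\log p$ |
| Smallest coefficient | $(\sigma+\lVert\phi\rVert_2)\sqrt{qs\log s/n}$ | $\sigma\sqrt{\log p/n}+\lVert\phi\rVert_2/\sqrt{sn}$ |
| $\ell_2$ error | $(1+\lVert\phi\rVert_2)\sqrt{s\log s/n}$ | $(\sigma\sqrt s+\lVert\phi\rVert_2)/\sqrt n$ |

Our entries in the last two rows refer to least squares on the support selected by the LBI path. The last iterate itself has the same error under a signal condition that is stronger by a factor $1+\epsilon\log s$, with $\epsilon$ defined in Theorem 4.5.

**Notations.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix. The $j$th column of $X$ is $X_j$, and its $k$th largest singular value is $\lambda_k(X)$. Put $\|Z\|_{\rm sg}=\inf\{t>0:\mathbb E e^{Z^2/t^2}\le2\}$. A random vector $g$ is $a$-sub-Gaussian if $\|\langle g,x\rangle\|_{\rm sg}\le a\|x\|_2$ for all $x$. All constants are positive and depend only on the number $L$ in Assumption 3.1. The values of $c$ and $C$ may change between lines.

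## 2 Related Works

**Spectral deconfounding.** Ćevid et al. (2020) introduced Trim and proved $\ell_1$ rates for the Lasso under dense confounding. Guo et al. (2022) obtained confidence intervals under a lower bound on the singular values of the loadings. Wang & Shah (2025) treat nonlinear models and weaker confounders, with bounded $q$, squared singular values at least of order $p^{5/6}$, and $s\log p=o(\sqrt n)$. For selection, Fan et al. (2020) remove a fixed number of pervasive factors, and Jia & Rohe (2015) study the Puffer transformation without confounding. Several of these works allow correlated idiosyncratic components. We do not, and neither does Anonymous (2026), which is the closest work to ours.

**Variable selection.** The IRR condition is due to Zhao & Yu (2006), among others. Wainwright (2009) identified $n\asymp s\log p$ as the selection threshold of the Lasso for standard Gaussian designs. LBI comes from Yin et al. (2008), and Osher et al. (2016) proved its consistency under the uniform IRR condition. We borrow their oracle dynamics, their potential function and their time-averaged path.

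**Leave-one-out analysis.** Deleting a row or column to gain independence is a standard device for estimators (El Karoui et al., 2013) and for iterations (Ma et al., 2020; Han, 2024). Zhang & Zhou (2022) bound the effect of one column on a singular subspace separated by a gap. Trim may cut inside the bulk of the spectrum, where there is no useful gap. We use divided differences instead, in the manner of Löwner and Daleckii–Krein (see Bhatia, 1997).

## 3 Preliminaries, Background, and Motivation

**Formulation.** We observe $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ with
$$y=X\beta^*+U\phi+e_y,\qquad X=U\Psi^\top+E. \tag{1}$$
The vectors $\beta^*$ and $\phi$ are deterministic. Let $S=\operatorname{supp}(\beta^*)$, $s=|S|\ge1$, $T=S^c$ and $\beta^*_{\min}=\min_{i\in S}|\beta_i^*|$.

We write the loadings as $\Psi=\bar\Psi+\Xi\Omega$. Here $\bar\Psi\in\mathbb R^{p\times q}$ and $\Omega\in\mathbb R^{q\times q}$ are deterministic and $\Xi$ is random. Fixed loadings are the case $\Omega=0$. With $\bar\psi_j^\top$ the $j$th row of $\bar\Psi$, define
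$$D=\Big(I_q+\frac np\,\mathbb E[\Psi^\top\Psi]\Big)^{-1},\qquad \nu_j=\bar\psi_j^\top D\bar\psi_j,\qquad \omega^2=\phi^\top D\phi .$$
Put $\nu=\max_j\nu_j$ and $\nu_T=\max_{j\in T}\nu_j$. For fixed loadings, $\nu_j$ is $p/n$ times a ridge leverage score (El Alaoui & Mahoney, 2015). The number $\omega\le\|\phi\|_2$ measures the confounding in $y$ that survives trimming.

**Assumption 3.1.** Fix $L\ge2$, and let $c_0=c_0(L)>0$ be sufficiently small.

1. $U\in\mathbb R^{n\times q}$ is deterministic and $\|U\|_2\le2\sqrt n$.
2. $E$, $\Xi$ and $e_y/\sigma$ are independent. Each has i.i.d. entries with mean zero, variance one and sub-Gaussian norm at most $L$.
3. $n\le Lp$, $\;q+s+\log p\le c_0n$, and $s\nu\le c_0$.

Random confounders independent of $(E,\Xi,e_y)$ are covered by conditioning. In particular, item 1 holds with probability $1-2e^{-cn}$ for standardized i.i.d. sub-Gaussian confounders.

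**Trim transformation.** The matrix $P_m$ multiplies the $k$th left singular direction of $X$ by $\min\{1,\lambda_{m+1}(X)/\lambda_k(X)\}$. We call $m$ *admissible* if $q\le m\le(n\wedge p)/2$. Set $\widetilde X=P_mX$, $\widetilde y=P_my$, and
$$G=\widetilde X^\top\widetilde X/n,\qquad R=G_{TS}G_{SS}^{-1},\qquad \xi=\widetilde X^\top(\widetilde y-\widetilde X\beta^*)/n .$$
The *IRR term* is $\|R\|_\infty$, and the *uniform* IRR condition asks that it stay below one. The *signed* condition of Zhao & Yu (2006) asks this only of $\|R\operatorname{sign}(\beta_S^*)\|_\infty$. The oracle estimator $\widetilde\beta^*$ is least squares on $S$ for the trimmed data, so $\widetilde\beta^*_S=\beta^*_S+G_{SS}^{-1}\xi_S$.

**Linearized Bregman Iteration.** Let $\operatorname{sh}(z)=\operatorname{sign}(z)(|z|-1)_+$, applied entrywise. Starting from $z_0=0$, Spec LBI is
$$\beta_k=\kappa\operatorname{sh}(z_k),\qquad z_{k+1}=z_k+\frac\alpha n\widetilde X^\top(\widetilde y-\widetilde X\beta_k). \tag{2}$$
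Its limit as $\alpha\to0$ is the Spec LBISS flow studied by Anonymous (2026).

**Motivation.** The difficulty is that $P_m$ depends on every column of $X$. One way around this is to show that the leading singular vectors estimate $U$, which requires strong confounders. We instead bound how much a single column can change the transformed problem. The confounders then never have to be estimated.

## 4 Methodology

Assumption 3.1 is in force for Theorems 4.1, 4.2, 4.4 and 4.5. The upper bounds hold simultaneously for all admissible $m$, so $m$ may be chosen from the data.

### 4.1 No False Positive via Trim Transformation

**IRR term.** Our first result controls both forms of the condition.

**Theorem 4.1 (IRR condition after trimming).** *Fix $v\in[-1,1]^S$. With probability at least $1-p^{-10}$, the eigenvalues of $G_{SS}$ lie between two constants $\gamma$ and $\Gamma$, and*
$$\|R\|_\infty\le C\sqrt{s\nu_T+\frac{s(s+\log p)}n}. \tag{3}$$
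*If $s\log p\le n$, then on the same event*
$$\|Rv\|_\infty\le C\sqrt{s\nu+\frac{s\log p}n},\qquad \|G_{SS}^{-1}v\|_\infty\le C. \tag{4}$$

The hypotheses of Theorem 4.1 of Anonymous (2026) give $s\nu=o(1/q)$ and $s(s+\log p)=o(n)$. That theorem is therefore a special case of (3). Each term in (3) is needed.

**Theorem 4.2 (Converse).** *Let $p\ge2n$, let $E$ and $\Xi$ be Gaussian, and fix an admissible $m$.*

*(a) If $\bar\Psi=0$, then with probability at least $1/2$,*
$$\|R\|_\infty\ge c\sqrt{s(s+\log p)/n},\qquad \|R\mathbf 1\|_\infty\ge c\sqrt{s\log p/n}.$$

*(b) Let $\Omega=0$, $\lambda_q(\Psi)\ge\sqrt p$, $\lambda_q(U)\ge\sqrt n/2$ and $s(s+\log p)\le n$. Suppose that, for some $j\in T$, the rows of $\Psi$ indexed by $S\cup\{j\}$ are positive multiples of one nonzero vector. Then*
$$\mathbb E\min\{1,\|R\|_\infty\}\ge c\sum_{i\in S}\sqrt{\nu_i\nu_j}-Cp^{-4}.$$

When $\nu_i\asymp1/s$ on $S$ and $\nu_j=\nu_T$, the sum in (b) has order $\sqrt{s\nu_T}$, as in (3).

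**Corollary 4.3.** *Consider sequences with $p\ge2n$, $s+\log p=o(n)$, $1\le m\le n/2$ and $\nu_0\ge0$. Take all models satisfying items 1 and 2 of Assumption 3.1 with $q\le m\wedge c_0n$ and $\nu\le\nu_0$. Then $\|R\|_\infty\to_p0$ uniformly over these models if and only if*
$$s\nu_0+\frac{s(s+\log p)}n\longrightarrow0 .$$

**Noise term.** The effective noise level per coordinate is
$$\Lambda=(\sigma+\omega)\sqrt{\log p/n}+\omega\sqrt\nu .$$

**Theorem 4.4 (Noise term and oracle estimator).** *Let $s\log p\le n$. With probability at least $1-p^{-10}$,*
$$\|\xi_T-R\xi_S\|_\infty\le C\Lambda,\qquad \|\widetilde\beta^*-\beta^*\|_\infty\le C\Lambda .$$
*For each $t\ge1$, with probability at least $1-p^{-10}-2e^{-t^2}$,*
$$\|\widetilde\beta^*-\beta^*\|_2\le C\big\{t(\sigma+\omega)\sqrt{s/n}+\omega\sqrt{s\nu}\big\}. \tag{5}$$

These results are proved in Appendix A.

### 4.2 Bregman Iteration for Estimation

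The theory of Osher et al. (2016) uses the uniform IRR condition. By Theorem 4.2(a), that condition can fail once $s\ge C\sqrt n$. We go past this limit by controlling the design only along the path that the iteration takes.

**Theorem 4.5 (Consistency of Spec LBI).** *There are constants $c_1,C_1$ with the following property. Run (2) for $K$ steps with deterministic $\alpha,\kappa,K$. Put $\tau=K\alpha$ and*
$$\ell=\min\{s,\log(4+\tau\|\beta^*\|_\infty)\},\qquad \epsilon^2=s\nu+\frac{s(\log p+\ell)}n .$$
*Assume*
$$\epsilon\le c_1,\qquad \tau\Lambda\le c_1,\qquad \alpha\kappa\le c_1,\qquad \kappa\ge\|\beta^*\|_\infty+1/\tau .$$
*Then the following hold with probability at least $1-p^{-10}$.*

1. *(No false positive.) $\operatorname{supp}(\beta_k)\subseteq S$ for every $k\le K$.*
2. *(Sign consistency.) The average $\bar\beta=K^{-1}\sum_{k<K}\beta_k$ satisfies $\|\bar\beta-\beta^*\|_\infty\le C_1/\tau$. Hence $\operatorname{sign}(\bar\beta)=\operatorname{sign}(\beta^*)$ if $\tau\beta^*_{\min}>C_1$.*
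3. *(Oracle property.) If $\tau\beta^*_{\min}\ge C_1(1+\epsilon\log s)$ and $\kappa\tau\ge C_1\log n$, then*
$$\operatorname{sign}(\beta_K)=\operatorname{sign}(\beta^*),\qquad \|\beta_K-\widetilde\beta^*\|_2\le\frac1{n\tau}.$$

*The same conclusions hold for Spec LBISS on $[0,\tau]$.*

The proof is in Appendix B. If $\tau\|\beta^*\|_\infty$ is at most polynomial in $p$, then $\epsilon^2\asymp s\nu+s\log p/n$.

Take $\tau=c_1/\Lambda$. By part 2 the path identifies $S$ as soon as $\beta^*_{\min}\ge C\Lambda$, and least squares on the selected set attains (5). Under the conditions of part 3, the last iterate attains (5) without refitting. No estimator improves the order of $\Lambda$ or of (5).

**Theorem 4.6 (Minimax optimality).** *Let $p\ge32$, $s\le p/2$, $s\nu_0\le1$ and $a>0$. Consider the models (1) with $q=1$, fixed loadings, independent standard Gaussian $U$, $E$ and $e_y/\sigma$, and*
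$$|S|=s,\qquad \beta^*_{\min}\ge a,\qquad \nu\le\nu_0,\qquad \omega\le\omega_0 .$$

*(a) If $a\le c\{(\sigma+\omega_0)\sqrt{\log p/n}+\omega_0\sqrt{\nu_0}\}$, every estimator of $\operatorname{sign}(\beta^*)$ errs with probability at least $1/2$ in one of these models.*

*(b) For every $a$, every estimator of $\beta^*$, even one that knows $S$, has $\ell_2$ error at least $c\{(\sigma+\omega_0)\sqrt{s/n}+\omega_0\sqrt{s\nu_0}\}$ with probability at least $1/7$ in one of these models.*

## 5 Examples

**Dense confounding.** Let $\Omega=0$ and $\lambda_q(\Psi)\gtrsim\sqrt p$. Then $\|D\|_2\lesssim1/n$, so
$$\nu\lesssim\max_j\|\bar\psi_j\|_2^2/n,\qquad \omega\lesssim\|\phi\|_2/\sqrt n .$$
Together with $\epsilon\le c_1$, this gives the last two rows of the table. If the rows of $\Psi$ have bounded norm, (5) is of order $\sigma\sqrt{s/n}$ for all $\|\phi\|_2\le\sigma\sqrt n$.

**Incoherent loadings of any strength.** Let $\Omega=0$, and let $h_j$ be the diagonal entries of the projector onto the column space of $\Psi$. Then $\nu_j\le ph_j/n$, whatever the singular values of $\Psi$. If $\max_jh_j\lesssim q/p$, the IRR term therefore vanishes when $s(s+q+\log p)=o(n)$. This includes confounders too weak to be visible in the spectrum.

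The term $sq$ is needed. Let each confounder load equally on its own block of $p/q$ covariates, with $\Psi^\top\Psi=pI$, and place $S$ inside one block. Then $\nu_j=q/(n+1)$ for all $j$. By Theorem 4.2(b), the IRR term does not vanish when $sq/n$ is a small constant and $s(s+\log p)\le n$.

**Centered random loadings.** If $\bar\Psi=0$, then $\nu=0$ for every $\Omega$ and every $q\le c_0n$. Selection succeeds up to sparsity $cn/\log p$, with error $O_p\{(\sigma+\omega)\sqrt{s/n}\}$. The simulations of Anonymous (2026) use loadings of this type.

## 6 Conclusions and Discussions

Feature selection after trimming depends on how evenly the confounders are spread over the covariates, and it needs no lower bound on their strength. The uniform IRR condition stops at sparsity of order $\sqrt n$, while Spec LBI continues to order $n/\log p$.

Some limitations remain. Our proofs use independence of the columns of $E$. The stopping time depends on $\Lambda$, and we do not analyze cross-validation. We also do not know whether the factor $1+\epsilon\log s$ is needed for the last iterate. It is bounded whenever $\epsilon\lesssim1/\log s$.

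## A No False Positive for the Trim Transformation

Let $X^{(j)}$ be $X$ with column $j$ replaced by zero. Define
$$W=XX^\top/p,\qquad W_j=X^{(j)}X^{(j)\top}/p,\qquad H=I+W,\qquad H_j=I+W_j .$$
For $\theta>0$, let $g_\theta(\mu)=\min\{1,\theta/\mu\}$ with $g_\theta(0)=1$. Put $Q_\theta=g_\theta(W)$ and $Q_{j,\theta}=g_\theta(W_j)$. With $\hat\theta=\lambda_{m+1}(X)^2/p$, $Q=Q_{\hat\theta}$ and $u=U\phi+e_y$, we have
$$G=X^\top QX/n,\qquad \xi=X^\top Qu/n .$$

We also use the deterministic matrix and norm
$$M=\mathbb EW=I+U(\bar\Psi^\top\bar\Psi/p+\Omega^\top\Omega)U^\top,\qquad \|w\|_*=\|M^{-1/2}w\|_2/\sqrt n .$$
Since $I\succeq UU^\top/(4n)$, we have $M\succeq UD^{-1}U^\top/(4n)$. Thus $\|M^{-1/2}UD^{-1/2}\|_2\le2\sqrt n$, which gives
$$\|U\bar\psi_j\|_*\le2\sqrt{\nu_j},\qquad \|U\phi\|_*\le2\omega. \tag{6}$$

Throughout, $\mathcal E$ is the event of Lemma C.1, on which $H$ and all $H_j$ are comparable to $M$. Both $n$ and $p$ exceed any given constant when $c_0$ is small.

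### A.1 Leaving out one column

Choose, measurably in $W_j$, an orthonormal eigenbasis of $W_j$ ordered by increasing eigenvalue. Let $\Pi_{j,k}$ project onto its first $k$ vectors. Define the seminorm
$$N_j(w)=\frac1n\max_{k\le n}\big|X_j^\top H_j^{-1}\Pi_{j,k}w\big| .$$

**Lemma A.1.** *For every matrix $X$, every $\theta>0$ and every $w\in\mathbb R^n$,*
$$\frac1n\big\|X^\top Q_\theta w-X^{(j)\top}Q_{j,\theta}w\big\|_2\le4(1+\theta)N_j(w).$$

*Proof.* Put $\Delta=X^\top Q_\theta-X^{(j)\top}Q_{j,\theta}$. Let $v$ be a unit eigenvector of $X^\top X/p$ with eigenvalue $\lambda$, and $x$ a unit eigenvector of $W_j$ with eigenvalue $\mu$. Set $a=x^\top Xv$ and $a_0=x^\top X^{(j)}v$. Since $X^{(j)}X^\top=pW_j$,
$$a-a_0=v_jX_j^\top x,\qquad \lambda a_0=\mu a,\qquad v^\top\Delta x=g_\theta(\lambda)a-g_\theta(\mu)a_0 .$$
For $\lambda\ne\mu$, solving for $a$ and $a_0$ gives
$$v^\top\Delta x=d_\lambda(\mu)\,v_jX_j^\top x,\qquad d_\lambda(\mu)=\frac{\lambda\wedge\theta-\mu\wedge\theta}{\lambda-\mu}. \tag{7}$$
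If $\lambda=\mu>0$ then $a=a_0$, and if $\lambda=\mu=0$ then $a=a_0=0$. In these cases both sides of the first identity in (7) vanish, and we set $d_\lambda(\lambda)=\mathbf 1\{\lambda\le\theta\}$.

Consider $f(\mu)=(1+\mu)d_\lambda(\mu)$. On $[0,\theta]$ the function $d_\lambda$ is nonincreasing with values in $[0,1]$. So $0\le f\le1+\theta$ there, and $f$ has variation at most $2(1+\theta)$. For $\mu>\theta$, $f$ is zero if $\lambda\ge\theta$, and otherwise equals $(\theta-\lambda)(1+\mu)/(\mu-\lambda)$. Hence $f$ is nonnegative and nonincreasing on $[\theta,\infty)$. Its supremum plus its total variation is therefore at most $4(1+\theta)$.

Expand $w$ in the eigenbasis $(x_k)$ of $W_j$, with eigenvalues $\mu_k$. By (7) and summation by parts,
$$|v^\top\Delta w|=|v_j|\,\Big|\sum_kf(\mu_k)\frac{(X_j^\top x_k)(x_k^\top w)}{1+\mu_k}\Big|\le4(1+\theta)\,|v_j|\,nN_j(w).$$
Square this and sum over an orthonormal eigenbasis of $X^\top X$. The numbers $v_j^2$ sum to one. ∎

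Let $\mathcal F_j$ be generated by $e_y$ and the columns $X_i$ with $i\ne j$. It is independent of $X_j$.

**Lemma A.2.** *(a) For $\mathcal F_j$-measurable vectors $w_1,\dots,w_r$ and $t\ge1$,*
$$\mathbb P\Big(\mathcal E\cap\Big\{\sum_lN_j(w_l)>C\big(\sqrt{\nu_j}+t/\sqrt n\big)\sum_l\|w_l\|_*\Big\}\Big)\le2e^{-t^2}.$$
*(b) On $\mathcal E$ we have $N_j(u)\le C\omega\sqrt\nu+Z_j$, where $\|Z_j\|_{\rm sg}\le C(\sigma+\omega)/\sqrt n$.*

*Proof.* (a) Condition on $\mathcal F_j$ and work on $\{H_j\succeq cM\}$. This event belongs to $\mathcal F_j$ and contains $\mathcal E$. On it, $\|H_j^{-1/2}w\|_2\le C\sqrt n\|w\|_*$. Write $X_j=U\bar\psi_j+Y_j$, and note that
$$X_j^\top H_j^{-1}\Pi_{j,k}w=\langle H_j^{-1/2}X_j,\ \Pi_{j,k}H_j^{-1/2}w\rangle .$$
By (6) and Cauchy–Schwarz, $U\bar\psi_j$ contributes at most $C\sqrt{\nu_j}\|w\|_*$ to $N_j(w)$.

For $Y_j=E_j+U\Omega^\top\Xi_{j,\cdot}^\top$, fact D.1 gives
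$$\|\langle Y_j,x\rangle\|_{\rm sg}^2\le C(\|x\|_2^2+\|\Omega U^\top x\|_2^2)\le Cx^\top Mx .$$
So $H_j^{-1/2}Y_j$ is conditionally $C$-sub-Gaussian. By Lemma C.2, the contribution of $Y_j$ has conditional sub-Gaussian norm at most $C\|w\|_*/\sqrt n$. The triangle inequality for this norm proves (a).

(b) The same decomposition handles $N_j(U\phi)$. For $N_j(e_y)$, condition on $(E,\Xi)$. On $\mathcal E$ we have $\|H_j^{-1}X_j\|_2\le C\sqrt n\|X_j\|_*\le C\sqrt n$. Lemma C.2 with $g=e_y$ then gives $\|N_j(e_y)\mathbf 1_{\mathcal E}\|_{\rm sg}\le C\sigma/\sqrt n$. ∎

### A.2 Proofs of Theorems 4.1 and 4.4

Write $A=G_{SS}$ and $S_j=S\setminus\{j\}$. Vectors indexed by $S_j$ or $S$ are padded with zeros when needed. Put
$$\delta^2=\nu+\frac{\log p}n,\qquad \chi^2=\nu+\frac{s+\log p}n,\qquad J_j(x)=\sum_{i\in S_j}G_{ji}x_i .$$
We work on $\mathcal E$, where the spectrum of $A$ lies in $[\gamma,\Gamma]$. We shall discard a bounded number of further events, each of probability at most $Cp^{-17}$. None of them depends on $m$.

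**Step I: rows of $G$.** Coordinate $j$ in Lemma A.1 gives
$$|X_j^\top Qw|/n\le CN_j(w). \tag{8}$$
The map $x\mapsto N_j(Xx)$ is a seminorm on $\mathbb R^{S_j}$. Its supremum on the unit sphere is at most twice its maximum on a $\frac12$-net of size at most $5^s$. For each net point, $Xx$ is $\mathcal F_j$-measurable and $\|Xx\|_*\le C$. Lemma A.2(a) with $t^2=2s+20\log p$ and a union bound give, for all $j$,
$$\|G_{j,S_j}\|_2\le C\sqrt{\nu_j+(s+\log p)/n}\le C\chi. \tag{9}$$
For $j\in T$ we have $\|A^{-1}G_{Sj}\|_1\le\sqrt s\,\|G_{Sj}\|_2/\gamma$. This proves (3).

**Step II: the noise.** By (8) and Lemma A.2(b), $|\xi_j|\le CN_j(u)\le C(\omega\sqrt\nu+Z_j)$. Jensen's inequality shows that $(\sum_{j\in S}Z_j^2)^{1/2}$ has sub-Gaussian norm at most $C(\sigma+\omega)\sqrt{s/n}$. Since $\|\widetilde\beta^*-\beta^*\|_2\le\|\xi_S\|_2/\gamma$, this proves (5). A union bound, (6) and D.1 also give
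$$\|\xi\|_\infty+\max_jN_j(u)+\|u\|_*/\sqrt n\le C\Lambda. \tag{10}$$

**Step III: removing the dependence on $\hat\theta$.** Cover the interval $[\theta_-,\theta_+]$ of Lemma C.1 by a deterministic grid of mesh at most $n^{-1/2}$ with at most $p$ points. For each $j$ and each grid point $\vartheta$, define the $\mathcal F_j$-measurable objects
$$A'=X_{S_j}^\top Q_{j,\vartheta}X_{S_j}/n,\qquad \xi'=X_{S_j}^\top Q_{j,\vartheta}u/n .$$
On $\mathcal E$ the spectrum of $A'$ lies in $[\gamma,\Gamma]$. Objects that involve $A'^{-1}$ are set to zero where $A'$ is singular.

Here and in Appendix B, we apply Lemma A.2(a) with $t^2=20\log p$ to at most $Cp$ families of $\mathcal F_j$-measurable vectors $x_l\in\mathbb R^{S_j}$ for each pair $(j,\vartheta)$. By a union bound, all these families satisfy
$$\sum_lN_j(Xx_l)\le C\delta\sum_l\|x_l\|_2. \tag{11}$$
Because (11) holds at every grid point, we may take $\vartheta$ to be the one nearest $\hat\theta$.

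We have $|g_{\hat\theta}(\mu)-g_\vartheta(\mu)|\le Cn^{-1/2}/(1+\mu)$. Hence $\|X_S^\top(Q-Q_\vartheta)w\|_2/n\le C\|w\|_*/\sqrt n$ by Lemma C.1. Combining this with Lemma A.1 and (10) yields
$$\|Ax-A'x\|_2\le C\{N_j(Xx)+\|x\|_2/\sqrt n\}\quad(x\in\mathbb R^{S_j}),\qquad \|\xi_S-\xi'\|_2\le C\Lambda. \tag{12}$$

**Step IV: linear systems.** Assume $s\log p\le n$, so that $\delta\sqrt s\le2$. Let $(r,r',\varrho)$ be either $(v,v_{S_j},1)$ or $(\xi_S,\xi',\Lambda)$. In both cases $\|r\|_\infty+\|r-r'\|_2\le C\varrho$.

Put $x=A^{-1}r$ and $x'=A'^{-1}r'$. Then $\|x'\|_2\le C\varrho\sqrt s$, and (11) gives $N_j(Xx')\le C\varrho\delta\sqrt s$. Since $A(x-x')=(r-r')-(Ax'-A'x')$, (12) implies
$$\|x-x'\|_2\le C\varrho. \tag{13}$$
By (8), (9) and $\chi\le2\delta\sqrt s$,
$$|J_j(x)|\le CN_j(Xx')+C\chi\|x-x'\|_2\le C\varrho\delta\sqrt s .$$
For $j\in T$ we have $J_j(x)=(Rr)_j$. For $j\in S$ we have $A_{jj}x_j=r_j-J_j(x)$, so $\|x\|_\infty\le C\varrho$. The first choice of $r$ proves (4). The second, together with (10), completes Theorem 4.4. ∎

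### A.3 Proofs of Theorem 4.2 and Corollary 4.3

**Part (a).** The columns of $X$ are i.i.d. $N(0,M)$ and $p-s\ge1.5n$. By D.3, $X_TX_T^\top\succeq cpM$ with probability at least $1-2e^{-cp}$. On $\mathcal E$ we have $M\succeq cQ^{-1}$, so $QMQ\succeq cQ$. Hence, for all $x\in\mathbb R^S$,
$$\|G_{TS}x\|_2^2\ge\frac{cp}{n^2}\,x^\top X_S^\top QMQX_Sx\ge\frac{cp}n\,x^\top Ax .$$
Thus $\lambda_s(R)\ge c\sqrt{p/n}$ with probability at least $0.9$.

Multiplying $X_S$ and $X_T$ on the right by orthogonal matrices preserves $Q$ and the law of $X$. Therefore $R$ has the law of $O_1RO_2$, where $O_1,O_2$ are independent Haar orthogonal matrices.

Let $o$ be a uniform unit vector in $\mathbb R^N$ and $P$ a fixed projector. Writing $o$ as a normalized Gaussian vector shows that, for small $c$, each of the following has probability at least $0.9$:
$$\|Po\|_2\ge c\sqrt{\operatorname{rank}(P)/N},\qquad \|o\|_1\ge c\sqrt N,\qquad \|o\|_\infty\ge c\sqrt{\log N/N}.$$

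Condition on $R$ with $\lambda_s(R)\ge c\sqrt{p/n}$. By the first bound, the first row of $O_1R$ has length at least $c\sqrt{s/n}$. By the second, the first row of $O_1RO_2$ has $\ell_1$ norm at least $cs/\sqrt n$. Finally $\|RO_2\mathbf 1\|_2\ge c\sqrt{sp/n}$, so the third gives $\|O_1RO_2\mathbf 1\|_\infty\ge c\sqrt{s\log p/n}$. All these events hold together with probability at least $0.9\cdot0.7>1/2$. Since $\|R\|_\infty\ge\|R\mathbf 1\|_\infty$, part (a) follows.

**Part (b).** Let $V=\Psi(\Psi^\top\Psi)^{-1/2}$ and $\Theta=\|G\|_2=\lambda_{m+1}(X)^2/n$. Since $\Theta\le\|E\|_2^2/n$, D.1 gives $(\mathbb E\Theta^2)^{1/2}\le Cp/n$. Lemma C.1 gives $\mathbb E\Theta\ge cp/n$.

The law of $G$ is invariant under conjugation by orthogonal matrices that fix the columns of $V$. Hence
$$\mathbb EG=VFV^\top+a(I-VV^\top)$$
for some matrix $F$ and scalar $a$. As $G$ has rank at most $n$, we have $a\le n\,\mathbb E\Theta/(p-q)\le0.6\,\mathbb E\Theta$.

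Let $P$ project onto the top $q$ right singular vectors of $X$, so that $G\succeq\Theta P$. We have $\|X(I-P)\|_2\le\|E\|_2$, and therefore $\|U\Psi^\top(I-P)\|_2\le2\|E\|_2$. On $\mathcal E$ this gives $\|V^\top(I-P)\|_2\le C/\sqrt n$, and so $V^\top GV\succeq0.9\,\Theta I$. By Cauchy–Schwarz, $\mathbb E[\Theta\mathbf 1_{\mathcal E^c}]\le0.1\,\mathbb E\Theta$. Thus $F\succeq0.8\,(\mathbb E\Theta)I$.

The rows of $V$ indexed by $S\cup\{j\}$ are $\sqrt{h_i}\,x^\top$ for one unit vector $x$, and $h_i\ge n\nu_i/p$. For $i\in S$ it follows that
$$\mathbb EG_{ji}=\sqrt{h_ih_j}\,(x^\top Fx-a)\ge c\sqrt{\nu_i\nu_j}.$$

On the event of Section A.2, (3) and (9) give $\|R\|_\infty\le C$ and $\|A\|_\infty\le\Gamma+C\chi\sqrt s\le C$. There,
$$|G_{jS}\mathbf 1|\le\|R\|_\infty\|A\|_\infty\le C\min\{1,\|R\|_\infty\}.$$
The complement has probability at most $p^{-10}$. It contributes at most $\sqrt s\,(\mathbb E\Theta^2)^{1/2}p^{-5}\le Cp^{-4}$ to $\mathbb E|G_{jS}\mathbf 1|$. Taking expectations proves (b). ∎

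**Proof of Corollary 4.3.** Sufficiency is (3). If $s(s+\log p)/n\not\to0$, apply part (a) with $q=1$ and $\Psi=0$.

In the remaining case, $s(s+\log p)=o(n)$ and $s\nu_0\ge c'$ along a subsequence, for some $c'\in(0,c_0]$. Take $q=1$, $\|U\|_2=\sqrt n$, and a fixed positive vector $\Psi$ with $\|\Psi\|_2^2=p$. Let its squared entries be $c'n/s$ on $S\cup\{j\}$, for some $j\in T$, and equal to each other elsewhere. For large $n$ the former are the largest. So $\nu=c'n/\{s(n+1)\}\le\nu_0$ and $\sum_{i\in S}\sqrt{\nu_i\nu_j}\ge c'/2$. By part (b), $\|R\|_\infty$ does not tend to zero in probability. ∎

## B Consistency of Spec LBI

We keep the notation and events of Section A.2. Put $b=\widetilde\beta^*_S$, $B=\|\beta^*\|_\infty+1/\tau$ and $t_k=k\alpha$. For each $(j,\vartheta)$, put $b'=\beta^*_{S_j}+A'^{-1}\xi'$. By Theorem 4.4 and (13), for small $c_1$,
$$\|b-\beta^*_S\|_\infty\le1/\tau,\qquad \|b_{S_j}-b'\|_2\le1/\tau,\qquad \|b\|_\infty,\|b'\|_\infty\le B\le\kappa. \tag{14}$$
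Let $(a_k,z_k,\beta_k)$ be the oracle iteration (19) of Lemma C.3 with data $(A,b)$. We show below that it coincides with (2) on $S$.

### B.1 No false positive

**Step I: cross terms along the path.** We claim that
$$\max_{j\le p}\,\max_{k\le K}|J_j(a_k)|\le C\epsilon. \tag{15}$$
If $\ell=s$, then $\chi\sqrt s=\epsilon$, and the claim follows from (9) and $\|a_k\|_2\le C\sqrt s$.

Suppose $\ell<s$. Then $\log(e+B\tau)\le\ell$, $\;\delta\sqrt s\le\epsilon$ and $\chi\sqrt\ell\le\epsilon$. Let $a'_k$ be the iteration (19) with data $(A',b')$. It is $\mathcal F_j$-measurable for each grid point. By Lemma C.3(b), $\|a_k'\|_2\le C\sqrt s$ and the path has length at most $C\sqrt{s\ell}$.

Mark $a'_0$, and then mark an iterate whenever it is more than distance one from the last marked iterate. On our event there are at most $Cs$ marks. Truncating the list of marks, or padding it with zeros, gives a deterministic number of $\mathcal F_j$-measurable vectors. Apply (11) to each of them. With (8) and (9), this gives
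$$\max_{k\le K}|J_j(a'_k)|\le C\delta\sqrt s+C\chi\le C\epsilon. \tag{16}$$
Next apply (11) to the family of increments $a'_{k+1}-a'_k$. With (12), this gives
$$\sum_{k<K}\|(A-A')(a'_{k+1}-a'_k)\|_2\le C\delta\sqrt{s\ell}. \tag{17}$$

If $j\in S$, extend $A'$ to a block-diagonal matrix on $\mathbb R^S$ by adding the entry $A_{jj}$, and set $b'_j=b_j$. The new coordinate evolves separately, so (16) is unaffected. Its path has length at most $C\sqrt\ell$, by Lemma C.3(b) in dimension one. By (9), it adds at most $C\chi\sqrt\ell$ to the sum in (17).

In either case, Lemma C.3(c) and (14) give $\|a_k-a'_k\|_2\le C\sqrt\ell$. Therefore $|J_j(a_k)-J_j(a_k')|\le C\chi\sqrt\ell\le C\epsilon$. Together with (16), this proves (15).

**Step II: the spurious coordinates.** For $\beta$ supported on $S$, the update direction in (2) is $G(\beta^*-\beta)+\xi$. On $S$ it equals $A(b-\beta_S)$. At $j\in T$ it equals $J_j(b-\beta_S)+(\xi_T-R\xi_S)_j$.

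Suppose that (2) has selected no element of $T$ before step $k$. It then agrees with the oracle iteration on $S$ up to step $k$. Its dual coordinate at $j\in T$ is
$$J_j(a_k)+t_k(\xi_T-R\xi_S)_j .$$
By (15) and Theorem 4.4, this has absolute value at most $C(\epsilon+\tau\Lambda)\le1/2$. Induction on $k$ proves part 1.

### B.2 Sign consistency and the oracle property

**Step I: one coordinate at a time.** Let $\eta=C\epsilon\le1/4$ be the bound in (15). Fix $i\in S$ and, by symmetry, suppose $b_i\ge0$. Put $x_k=A_{ii}a_{k,i}$, so that $z_{k,i}=x_k+J_i(a_k)$. Then $x_{k+1}=F_k(x_k)$, where
$$F_k(x)=x+\alpha A_{ii}\{b_i-\kappa\operatorname{sh}(x+J_i(a_k))\}.$$
The map $F_k$ is nondecreasing because $\alpha\kappa A_{ii}\le1$. It satisfies $F_k(3)\le3$ because $b_i\le\kappa$. It also satisfies $F_k(x)\ge x+\alpha\gamma b_i$ for $x\le1-\eta$. By induction,
$$\min\{\gamma b_it_k,\,1-\eta\}\le x_k\le3\qquad(k\le K). \tag{18}$$
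In particular, $\|a_K\|_\infty\le3/\gamma$. Since $\bar\beta_S=b-a_K/\tau$, part 2 follows from (14).

**Step II: the signs of the iterates.** Assume the conditions of part 3. By (14), $b$ has the signs of $\beta^*_S$, and $b_{\min}:=\min_i|b_i|\ge\beta^*_{\min}/2$. Note that $K\ge1/c_1$, and put $k_l=l\lfloor K/4\rfloor$ for $l=1,2,3$. Then $t_{k_1}\ge\tau/8$.

For $k_1\le k\le K$ and large $C_1$, (18) gives $\operatorname{sign}(b_i)z_{k,i}\ge1-2\eta$ for all $i\in S$. Consider the term $|b_i|-b_i\rho_{k,i}$ in the potential $\Phi_k$ of Lemma C.3. It vanishes if $\beta_{k,i}\ne0$. Otherwise it is at most $2\eta|b_i|\le2\eta(b_i-\beta_{k,i})^2/b_{\min}$. Hence
$$\Phi_k\le\Big(\frac1{2\kappa}+\frac{2\eta}{b_{\min}}\Big)\frac{v_k^2}\gamma .$$
By Lemma C.3(a), $\Phi_{k+1}\le e^{-c\alpha\mu}\Phi_k$, where $\mu=\min\{\kappa,\beta^*_{\min}/\epsilon\}$. Also $\Phi_{k_1}\le Cs/\tau$. Since $v_k$ is nonincreasing,
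$$v_{k_3}^2\le\frac{2\Phi_{k_2}}{\alpha(k_3-k_2)}\le\frac{Cs}{\tau^2}e^{-c\mu\tau}.$$
The hypotheses give $\mu\tau\ge C_1\log(es)$. For large $C_1$ we conclude that
$$\|\beta_k-b\|_2\le1/\tau<b_{\min}\qquad(k\ge k_3).$$
All signs are therefore correct from step $k_3$ on.

**Step III: convergence to the oracle.** For $k\ge k_3$ we have $\Phi_k=\|\beta_k-b\|_2^2/(2\kappa)$. Lemma C.3(a) then gives $\Phi_{k+1}\le(1-\alpha\kappa\gamma)\Phi_k$. Thus
$$\|\beta_K-b\|_2\le\tau^{-1}e^{-\gamma\kappa\tau/8}\le1/(n\tau),$$
which proves part 3.

**Step IV: continuous time.** Fix $\tau$ and $\kappa$, and let $K\to\infty$ with $\alpha=\tau/K$. Iteration (2) is the Euler scheme of Spec LBISS, whose vector field is globally Lipschitz. It therefore converges uniformly on $[0,\tau]$. By the reverse Fatou lemma, with probability at least $1-p^{-10}$ the conclusions, and the first bound in (14), hold for infinitely many $K$. The support inclusions and norm bounds pass to the limit, and they imply the sign statements. ∎

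### B.3 Proof of Theorem 4.6

Each bound is a sum of two terms, and it suffices to treat them separately.

**The sampling term.** Take $\Psi=0$ and $\phi=\omega_0$. This is Gaussian regression with noise variance $\varsigma^2=\sigma^2+\omega_0^2$. The Kullback–Leibler divergence between parameters $\beta$ and $\beta'$ is $n\|\beta-\beta'\|_2^2/(2\varsigma^2)$.

For (a), take the $p-s+1\ge16$ vectors equal to $a$ on $\{1,\dots,s-1,j\}$, for $j\ge s$, and zero elsewhere. Their pairwise divergences are $na^2/\varsigma^2$. Fano's inequality gives error probability at least $1/2$ when $a\le c\varsigma\sqrt{\log p/n}$.

For (b), let $d=\varsigma/(2\sqrt n)$ and take $\beta_S\in\{a,a+2d\}^S$. Neighbouring vertices have divergence $1/2$, and hence total variation distance at most $1/2$. Round any estimator to the nearest vertex. By Assouad's lemma, at some vertex the expected number of wrong coordinates is at least $s/4$. That number is at most $s$, so it is at least $s/8$ with probability at least $1/7$. The $\ell_2$ error is then at least $d\sqrt{s/8}$.

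**The confounding term.** Take $\Psi=\sqrt{\nu_0}\,\mathbf 1_S$ and put $h=\omega_0\Psi/(1+s\nu_0)$. For $\beta^0$ supported on $S$, consider the two models
$$(\beta^*,\phi)=(\beta^0-h,\ \omega_0)\qquad\text{and}\qquad(\beta^*,\phi)=(\beta^0+h,\ -\omega_0).$$
Both have $\nu\le\nu_0$ and $\omega\le\omega_0$, and they have the same law of $X$. In both, $y$ given $X$ is Gaussian with mean $X\beta^0$ and covariance $\{\sigma^2+\omega_0^2/(1+s\nu_0)\}I$. They are therefore indistinguishable.

On $S$, the entries of $h$ are at least $\omega_0\sqrt{\nu_0}/2$. Choosing $\beta^0=0$ proves (a). Choosing $\beta^0$ with large entries proves (b). ∎

## C Technical Lemmas

**Lemma C.1.** *There are constants $\theta_\pm,\gamma,\Gamma$ and an event $\mathcal E$, determined by $(E,\Xi)$, with $\mathbb P(\mathcal E)\ge1-p^{-20}$. On $\mathcal E$ the following hold for all $j$, all admissible $m$ and all $\theta\in[\theta_-,\theta_+]$.*

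*(a) $\|E\|_2\le C\sqrt p$ and $\hat\theta\in[\theta_-,\theta_+]$.*

*(b) $cM\preceq H_j\preceq H\preceq CM$. Both $Q_\theta$ and $Q_{j,\theta}$ lie between $cM^{-1}$ and $CM^{-1}$.*

*(c) $\|Xx\|_*\le C\|x\|_2$ whenever $\operatorname{supp}(x)\subseteq S\cup\{j\}$. The spectra of $X_S^\top Q_\theta X_S/n$ and $X_S^\top Q_{j,\theta}X_S/n$ lie in $[\gamma,\Gamma]$.*

*Proof.* Let $Z$ be an $N\times k$ matrix with entries as in Assumption 3.1, and let $\Pi$ be a fixed projector of rank at least $N/2$. For a unit vector $x$, D.2 gives $\|\Pi Zx\|_2\ge\sqrt N/2$ except with probability $2e^{-cN}$. Combine this with $\|Z\|_2\le C\sqrt N$ and a net of small constant mesh and size $C^k$. If $k\le cN$, we obtain
$$\lambda_k(\Pi Z)\ge\sqrt N/4\quad\text{except with probability }Ce^{-cN}. \tag{$*$}$$
We shall use $O(p)$ events supplied by $(*)$, D.1 and D.3. Each fails with probability at most $Ce^{-cn}$. Their intersection is $\mathcal E$, and $Cpe^{-cn}\le p^{-20}$ for small $c_0$.

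(a) Weyl's inequalities give $\lambda_{m+q+1}(E)\le\lambda_{m+1}(X)\le\|E\|_2\le C\sqrt p$. We have $m+q+1\le k:=\lfloor3(n\wedge p)/4\rfloor$. Applying D.3 to a $\max(n,p)\times k$ submatrix of $E$ or $E^\top$ gives $\lambda_k(E)\ge c\sqrt p$.

(b) For $w\in\mathbb R^n$, put $x=U^\top w$. Then
$$w^\top Mw=\|w\|_2^2+\|\bar\Psi x\|_2^2/p+\|\Omega x\|_2^2 .$$
The bounds $\|E\|_2,\|\Xi\|_2\le C\sqrt p$ give $H\preceq CM$, and clearly $H_j\preceq H$.

Let a subscript $-j$ denote deletion of row $j$. Apply $(*)$ to $\Xi_{-j}$, with $\Pi$ projecting away from the columns of $\bar\Psi_{-j}$. This gives $\sqrt p\|\Omega x\|_2\le C\|\Psi_{-j}x\|_2$. The triangle inequality then gives $\|\bar\Psi_{-j}x\|_2\le C\|\Psi_{-j}x\|_2$. Moreover,
$$\|\Psi_{-j}x\|_2\le\|X^{(j)\top}w\|_2+\|E\|_2\|w\|_2\le C\sqrt p\,\|H_j^{1/2}w\|_2 .$$
By (6), the deleted row satisfies $(\bar\psi_j^\top x)^2/p\le4L\nu\,w^\top Mw\le\frac12w^\top Mw$. Hence $M\preceq CH_j$. The claims about $Q_\theta$ and $Q_{j,\theta}$ follow from $c\le(1+\mu)g_\theta(\mu)\le C$.

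(c) Let $x$ be supported on $S\cup\{j\}$. We have $\|M^{-1/2}U\Omega^\top\|_2\le1$. Using (6), and D.1 for the relevant submatrices of $\Xi$ and $E$,
$$\|Xx\|_*\le2\sqrt{(s+1)\nu}\,\|x\|_2+\frac{\|\Xi^\top x\|_2+\|Ex\|_2}{\sqrt n}\le C\|x\|_2 .$$
Now let $\Pi$ project away from the columns of $U$, so that $M^{-1}\succeq\Pi$. For $x$ supported on $S$, $(*)$ gives $\|Xx\|_*\ge\|\Pi Ex\|_2/\sqrt n\ge\|x\|_2/4$. Combine these two bounds with (b). ∎

**Lemma C.2.** *Let $g$ be $a$-sub-Gaussian, let $x$ be fixed, and let $0=\Pi_0\preceq\Pi_1\preceq\dots\preceq\Pi_n$ be fixed orthogonal projectors. Then $\big\|\max_k|\langle g,\Pi_kx\rangle|\big\|_{\rm sg}\le Ca\|x\|_2$.*

*Proof.* Assume $\|x\|_2=1$ and put $r_k=\|\Pi_kx\|_2^2\in[0,1]$. Then $\|\Pi_kx-\Pi_lx\|_2^2=|r_k-r_l|$. So the set $\{\Pi_kx\}$ contains zero, has diameter at most one, and has an $\varepsilon$-net of size at most $1+\varepsilon^{-2}$. Its entropy integral is bounded by an absolute constant. Apply D.4. ∎

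The last lemma is deterministic. Let $A$ be a symmetric $r\times r$ matrix with spectrum in $[\gamma,\Gamma]$. Let $\|b\|_\infty\le B\le\kappa$ and $\alpha\kappa\Gamma\le1$. Starting from $a_0=0$, define
$$z_k=Aa_k,\qquad \beta_k=\kappa\operatorname{sh}(z_k),\qquad a_{k+1}=a_k+\alpha(b-\beta_k). \tag{19}$$
Put $\rho_k=z_k-\beta_k/\kappa\in[-1,1]^r$ and
$$v_k=\|A^{1/2}(b-\beta_k)\|_2,\qquad \Phi_k=\frac{\|\beta_k-b\|_2^2}{2\kappa}+\sum_i\big(|b_i|-b_i\rho_{k,i}\big)\ge0 .$$
This is the potential of Osher et al. (2016). Part (a) below is the usual analysis of gradient descent.

**Lemma C.3.** *(a) The sequence $v_k$ is nonincreasing, $\Phi_{k+1}\le\Phi_k-\alpha v_k^2/2$, and $\Phi_k\le Cr/t_k$.*

*(b) $\|a_k\|_2\le C\sqrt r$ and $\sum_{k<K}\|a_{k+1}-a_k\|_2\le C\sqrt{r\log(e+B\tau)}$.*

*(c) If $(A',b')$ satisfies the same hypotheses, then for $k\le K$,*
$$\|a_k-a'_k\|_2\le C\Big\{\tau\|b-b'\|_2+\sum_{l<K}\|(A-A')(a'_{l+1}-a'_l)\|_2\Big\}.$$

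*Proof.* Write $|z|^2=z^\top A^{-1}z$ and $\mathcal M(z)=z+\alpha A(b-\kappa\operatorname{sh}(z))$, so that $z_{k+1}=\mathcal M(z_k)$. For two points $z,\tilde z$, put $d=\kappa\operatorname{sh}(z)-\kappa\operatorname{sh}(\tilde z)$. Then $\langle z-\tilde z,d\rangle\ge\|d\|_2^2/\kappa$, and so
$$|\mathcal M(z)-\mathcal M(\tilde z)|^2=|z-\tilde z|^2-2\alpha\langle z-\tilde z,d\rangle+\alpha^2d^\top Ad\le|z-\tilde z|^2 .$$
Thus $\mathcal M$ is nonexpansive, and $v_k=|z_{k+1}-z_k|/\alpha$ is nonincreasing. The point $z_\infty=\operatorname{sign}(b)+b/\kappa$ is fixed by $\mathcal M$ and has Euclidean norm at most $2\sqrt r$. Hence $\|a_k\|_2\le C\sqrt r$.

We have $\Phi_k=\Phi(z_k)$ for the convex function
$$\Phi(z)=\frac\kappa2\|\operatorname{sh}(z)\|_2^2-\langle b,z\rangle+\|b\|_1+\frac{\|b\|_2^2}{2\kappa}.$$
Its gradient $\kappa\operatorname{sh}(z)-b$ is $\kappa$-Lipschitz, and $\Phi(z_\infty)=0$. Smoothness gives
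$$\Phi_{k+1}\le\Phi_k-\alpha v_k^2+\kappa\Gamma\alpha^2v_k^2/2\le\Phi_k-\alpha v_k^2/2 .$$
Convexity then gives
$$|z_{k+1}-z_\infty|^2\le|z_k-z_\infty|^2-2\alpha\Phi_k+\alpha^2v_k^2\le|z_k-z_\infty|^2-2\alpha\Phi_{k+1}.$$
Therefore $\alpha\sum_{k\ge1}\Phi_k\le Cr$. Since $\Phi_k$ is nonincreasing, (a) follows.

Summing the descent inequality gives
$$\sum_k\alpha v_k^2\le2\Phi_0\le3rB,\qquad \sum_k\alpha t_kv_k^2\le2\alpha\sum_{k\ge1}\Phi_k\le Cr .$$
By Cauchy–Schwarz and $\alpha B\le1/\Gamma$,
$$\Big(\sum_{k<K}\alpha v_k\Big)^2\le\sum_k\alpha\Big(t_k+\frac1B\Big)v_k^2\cdot\sum_{k<K}\frac\alpha{t_k+1/B}\le Cr\log(e+B\tau).$$
This proves (b).

Finally,
$$z'_{k+1}=\mathcal M(z'_k)+\alpha A(b'-b)+(A'-A)(a'_{k+1}-a'_k).$$
Since $\mathcal M$ is nonexpansive, $\|z_k-z'_k\|_2$ obeys the bound in (c). So does $\|(A-A')a'_k\|_2$, by the triangle inequality. The identity $A(a_k-a'_k)=z_k-z'_k-(A-A')a'_k$ completes the proof. ∎

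## D Supporting Results from the Literature

In D.1–D.3, all entries are independent and have mean zero, variance one and bounded sub-Gaussian norm. The constants depend only on that bound.

**D.1** (Vershynin, 2018, Proposition 2.6.1 and Theorem 4.4.5). A vector with such entries is $C$-sub-Gaussian. An $N\times k$ matrix $Z$ with such entries satisfies $\|Z\|_2\le C(\sqrt N+\sqrt k+t)$ with probability at least $1-2e^{-t^2}$.

**D.2** (Vershynin, 2018, Theorem 6.3.2). If $g$ has such entries and $\Pi$ is a fixed orthogonal projector of rank $r$, then $\mathbb P(|\|\Pi g\|_2-\sqrt r|>t)\le2e^{-ct^2}$.

**D.3** (Rudelson & Vershynin, 2009, Theorem 1.1). If $Z$ is $N\times k$ with $N\ge k$ and its entries are also identically distributed, then for every $\varepsilon>0$,
$$\mathbb P\{\lambda_k(Z)\le\varepsilon(\sqrt N-\sqrt{k-1})\}\le(C\varepsilon)^{N-k+1}+e^{-cN}.$$

**D.4** (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6). Let $g$ be $a$-sub-Gaussian, and let $\mathcal T$ be a finite set containing zero, with covering numbers $\mathcal N(\varepsilon)$. With probability at least $1-2e^{-t^2}$,
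$$\max_{x\in\mathcal T}|\langle g,x\rangle|\le Ca\Big(\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+t\operatorname{diam}\mathcal T\Big).$$

**D.5** (Fano and Assouad; see Tsybakov, 2009, Chapter 2). Among $N$ laws with pairwise Kullback–Leibler divergences at most $d$, every test has maximal error probability at least $1-(d+\log2)/\log N$. If laws indexed by $\{0,1\}^s$ have total variation distance at most $1/2$ between neighbours, every estimator has expected Hamming error at least $s/4$ at some vertex.
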